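\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\newtheorem{co}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\newtheorem{re}[tm]{Remark}

\renewcommand{\P}[1]{\mathbb P\left(#1\right)}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\cc}{\mathbf c}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\ge}{\geqslant}
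\renewcommand{\le}{\leqslant}

\title[Bounded differences for finitely dependent fields]{Bounded difference inequalities for finitely dependent fields: Surface-order fluctuations of a stationary binary field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every $d\ge3$, we construct a stationary, finitely dependent, $\{0,1\}$-valued random field on $\Z^d$ under which functions with bounded differences on a cube of side $L$ can fluctuate by $L^{d-1-o(1)}$, rather than $L^{d/2}$. Thus stationarity, a finite alphabet and finite dependence together do not imply Gaussian concentration. We also prove a substitute for McDiarmid's inequality that holds for all finitely dependent fields. It has the $\ell_{d/(d-1)}$-norm in place of the $\ell_2$-norm and the $d$-th power in place of the square. Our field shows that both exponents are optimal.
\end{abstract}

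\maketitle

\section{Introduction}

Finite dependence is the strongest of the usual mixing conditions for a random field: regions that are more than a fixed distance apart are exactly independent. Sums of bounded variables from such a field obey Hoeffding's inequality up to a constant in the exponent \cite{janson}. This paper asks whether the same is true for general functions with bounded differences.

Distances in $\Z^d$ are taken in the maximum norm $\|\cdot\|$, intervals consist of integers, and $[\ell]=\{1,\ldots,\ell\}$. We put $\Lambda_L=[0,L)^d$. A random field $\X=(X_v)_{v\in\Z^d}$ takes values in a Polish space $\Omega$, and $\X_S=(X_v)_{v\in S}$. It is \emph{stationary} if its law is invariant under all translations of $\Z^d$. All functions are measurable. The letters $C$ and $\gamma$ denote positive constants that depend only on $d$ and may change from line to line.

\begin{df}[$\cc$-Lipschitz]
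Let $\Lambda\subset\Z^d$ be finite and let $\cc=(c_v)_{v\in\Lambda}$ be a nonzero vector with non-negative entries. We call $f:\Omega^\Lambda\to\mathbb R$ \emph{$\cc$-Lipschitz} if altering the coordinate $v$ alters $f$ by at most $c_v$, for every $v\in\Lambda$. If every $c_v$ equals $1$, we call $f$ \emph{$1$-Lipschitz}. We write $f(\X)$ for $f(\X_\Lambda)$.
\end{df}

\begin{tm}[McDiarmid's inequality \cite{mcdiarmid}]
If the variables $X_v$ are independent and $f$ is $\cc$-Lipschitz, then for $t>0$,
\begin{equation}\label{mcd}
\P{f(\X)-\E f(\X)\ge t}\le\exp\left(-\frac{2t^2}{\|\cc\|_2^2}\right).
\end{equation}
\end{tm}

A field has \emph{Gaussian concentration} if \eqref{mcd} holds for all $\Lambda$, $\cc$, $f$ and $t$, with the factor $2$ replaced by some positive constant.

\begin{df}[Finite dependence]
Let $m\ge1$ be an integer. A field $\X$ is \emph{$m$-dependent} if $\X_S$ and $\X_T$ are independent whenever $\dist(S,T)>m$. It is \emph{finitely dependent} if this holds for some $m$.
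\end{df}

Zhang \cite{zhang} extended \eqref{mcd} to variables whose dependency graph is a forest, and deduced Gaussian concentration for finitely dependent sequences. With equal coefficients, his bound reads as follows.

\begin{tm}[Zhang \cite{zhang}]\label{one}
Let $d=1$, let $\X$ be $m$-dependent, and let $L$ be a multiple of $m$. If $f$ is $1$-Lipschitz on $\Lambda_L$, then for $t>0$,
\[
\P{f(\X)-\E f(\X)\ge t}\le\exp\left(-\frac{t^2}{2mL}\right).
\]
\end{tm}

General dependency graphs were left open in \cite{zhang}, and the lattices are the most basic case. Grouping $\Lambda_L$ into parallel slabs, as in \cite{zlww,za}, bounds the fluctuations of a $1$-Lipschitz function only by $O(L^{d-1/2})$, whereas Gaussian concentration would give $O(L^{d/2})$. Paulin \cite{paulin} showed that concentration can fail under a weaker notion of local dependence.

Gaussian concentration is known for many fields that are not even finitely dependent. These include Gibbs measures under Dobrushin's condition \cite{kulske} and fields admitting good couplings \cite{cckr}. It also holds for block factors of independent variables, directly by \eqref{mcd}, but a finitely dependent field need not be a block factor \cite{bgm,hl}. Spinka \cite{spinka} proved that every stationary finitely dependent field with a finite alphabet is a finitary factor of an i.i.d.\ field. Chazottes, Gallo and Takahashi \cite{cgt} recently proved Gaussian concentration for finitary factors whose coding volume has a finite second moment.

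These results suggest that every stationary finitely dependent field with a finite alphabet should have Gaussian concentration. We show that this is false in every dimension $d\ge3$, and we find the correct exponents.

\section{Results}

Throughout, $d\ge3$. We first state the counterexample, then an inequality for all finitely dependent fields, and then compare the two.

\subsection{A stationary binary field with surface-order fluctuations}

Our main result is the following.

\begin{tm}\label{main}
There is a stationary, finitely dependent, $\{0,1\}$-valued field $\X$ on $\Z^d$ with the following property. For every sufficiently large $L$, there are sets $\cU,\cV\subseteq\{0,1\}^{\Lambda_L}$ such that
\[
\P{\X_{\Lambda_L}\in\cU}\ge\gamma,\qquad \P{\X_{\Lambda_L}\in\cV}\ge\gamma,
\]
and every element of $\cU$ differs from every element of $\cV$ in at least
\[
t_L:=L^{d-1}e^{-C\sqrt{\ln L}}
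\]
coordinates.
\end{tm}

Writing $d_H$ for the Hamming distance, the function
\begin{equation}\label{gL}
g_L(\x):=\min\{d_H(\x,\cU),\,t_L\}
\end{equation}
is $1$-Lipschitz, and it takes each of the values $0$ and $t_L$ with probability at least $\gamma$. Since $d-1>d/2$, the field does not have Gaussian concentration.

\begin{re}
With a larger finite alphabet, the nearest-neighbour lattice itself can be taken as the dependency graph. Let $\X$ be the field above, say $m$-dependent, and let $B_u=u+[-m,m]^d$. Independently for each $u$, choose bits $(\zeta_{u,v})_{v\in B_u}$ uniformly subject to having parity $X_u$. Set $X'_v=(\zeta_{v-a,v})_{a\in B_0}$.

Suppose that $S$ and $T$ are disjoint and not joined by a lattice edge. Since $B_u$ is connected, it lies inside $S$, lies inside $T$, or is not covered by $S\cup T$. In the last case, its bits in $S\cup T$ are uniform and independent of $\X$. The centres of cubes inside $S$ are more than $m$ away from the centres of cubes inside $T$. Hence $\X'_S$ and $\X'_T$ are independent. Altering one $X'_v$ alters at most $|B_0|$ parities, so the conclusion of Theorem \ref{main} holds for the stationary field $\X'$ as well. In particular, the forest inequality of \cite{zhang} does not extend, with any constant, to this bipartite graph of bounded degree.
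\end{re}

\subsection{Concentration under finite dependence}

The next inequality needs neither stationarity nor a finite alphabet.

\begin{tm}\label{upper}
Let $\X$ be an $m$-dependent field on $\Z^d$ and let $f$ be $\cc$-Lipschitz. Then for every $t>0$,
\begin{equation}\label{up}
\P{f(\X)-\E f(\X)\ge t}\le\exp\left(-\gamma\left(\frac{t}{m\,\|\cc\|_{d/(d-1)}}\right)^{d}\right).
\end{equation}
\end{tm}

\begin{re}
For a $1$-Lipschitz function on $\Lambda_L$, we have $\|\cc\|_{d/(d-1)}=L^{d-1}$. So the fluctuations are $O(mL^{d-1})$, and with $n=L^d$,
\begin{equation}\label{ld}
\P{f(\X)-\E f(\X)\ge\varepsilon n}\le\exp\left(-\gamma(\varepsilon/m)^d\,n\right).
\end{equation}
For comparison, cutting $\Lambda_L$ into independent cubes of side about $m/\varepsilon$ and applying \eqref{mcd} gives the power $\varepsilon^{d+2}$.
\end{re}

\subsection{Optimality of the exponents}

A single stationary binary field shows that neither the norm in \eqref{up} nor the power of $\varepsilon$ in \eqref{ld} can be improved.

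\begin{co}\label{sharp}
Let $\X$ be the field of Theorem \ref{main}.
\begin{enumerate}[label=(\alph*)]
\item If $r>d/(d-1)$, then $\Var f(\X)/\|\cc\|_r^2$ is unbounded over all $\cc$ and all $\cc$-Lipschitz $f$.
\item For every sufficiently small $\varepsilon>0$ and every $L\ge1/\varepsilon$, there is a $1$-Lipschitz function $f$ on $\Lambda_L$ such that, with $n=L^d$,
\[
\P{f(\X)-\E f(\X)\ge\varepsilon n}\ge\exp\left(-\varepsilon^{d}\,e^{C\sqrt{\ln(1/\varepsilon)}}\,n\right).
\]
\end{enumerate}
\end{co}

\begin{proof}
The function \eqref{gL} has variance at least $\gamma t_L^2/4$, while its coefficient vector has $\ell_r$-norm $L^{d/r}$. Since $d/r<d-1$, this proves (a).

For (b), let $R=\lfloor\varepsilon^{-1}e^{-C'\sqrt{\ln(1/\varepsilon)}}\rfloor$, where $C'$ is a large constant. The cube $\Lambda_L$ contains $M=\lfloor L/(2R)\rfloor^d\ge n/(4R)^d$ translates of $\Lambda_R$ at mutual distance greater than $R$. For small $\varepsilon$, the restrictions of $\X$ to them are independent and identically distributed. Let $f$ be the sum of the corresponding translates of $g_R$; it is $1$-Lipschitz. We have $\E g_R(\X)\le(1-\gamma)t_R$, and with probability at least $\gamma^M$ every summand equals $t_R$. On that event,
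\[
f(\X)-\E f(\X)\ge\gamma Mt_R\ge\gamma4^{-d}R^{-1}e^{-C\sqrt{\ln R}}\,n\ge\varepsilon n,
\]
provided $C'$ is large enough. The claim follows because $M\le n/R^d$.
\end{proof}

\section{Proofs}

We begin with the short proof of Theorem \ref{upper}. The rest of the section proves Theorem \ref{main}, and we first outline that argument.

A secret can be distributed over a cube in such a way that, of any two separated regions, at most one learns anything about it. The length of the secret can be proportional to the surface area of the cube (Lemma \ref{share}). This hides long-range information at one scale and in one position. A stationary field must do so at all scales and in all positions, and superposing independent copies would require an infinite alphabet.

We therefore stack the scales: the shares of each large secret are stored inside the secrets of the next smaller scale. The cubes are positioned by random nets (Lemma \ref{net}). The nets have unbounded dependence ranges, but two separated regions can only detect distant parts of each net. As a result, the dependence range of the field does not grow with the number of scales (Lemma \ref{local}).

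It remains to show that the hidden information affects Hamming distances, although the nets are not observed. We encode the secrets so that every configuration is compatible with only a short list of them, whatever the nets are (Lemma \ref{lists}). A counting argument then finishes the proof.

Several of the tools have classical origins. Secret sharing by polynomials and linear codes is due to Shamir \cite{shamir} and Massey \cite{massey}, and codes with pairwise intersecting supports were studied in \cite{cl}. Storing each level of a hierarchy in the level below follows the idea of G\'acs \cite{gacs}. Passing lists from one level of a code to the next is known as list recovery \cite{gi}.

\subsection{The upper bound}

Let $p=d/(d-1)$, so that $1<p<2$. For $A\subseteq\Lambda$, put $c(A)=\sum_{v\in A}c_v$ and $\mu(A)=\sum_{v\in A}c_v^p$. Let $\theta=1-5^{-d}/2$. We need a weighted geometric separator lemma, in the manner of \cite{mttv,sw}.

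\begin{lm}\label{sep}
If $\mu(A)>0$, then $A$ has a partition into sets $B,A_1,A_2$, possibly empty, such that
\[
\dist(A_1,A_2)>m,\qquad c(B)\le6m\,\mu(A)^{1/p},\qquad \mu(A_1),\mu(A_2)\le\theta\mu(A).
\]
\end{lm}

\begin{proof}
By H\"older's inequality, $c(A\cap Q)\le R\,\mu(A)^{1/p}$ for every cube $Q$ of side $R$. Choose $Q$ with $R$ minimal subject to $\mu(A\cap Q)\ge(1-\theta)\mu(A)$. If $R\le2m$, take $B=A\cap Q$, $A_1=A\setminus Q$ and $A_2=\emptyset$.

Otherwise $R\ge3$, so the concentric cube $Q'$ of side $3R$ is covered by $5^d$ cubes of side $R-1$. By minimality, $\mu(A\cap Q')\le\mu(A)/2$. For $1\le i\le\lfloor R/m\rfloor$, consider the shell of sites of $A$ whose distance from $Q$ lies in $((i-1)m,im]$. These are at least $R/(2m)$ disjoint subsets of $Q'$, so one of them, say $B$, has $c(B)\le6m\,\mu(A)^{1/p}$. Let $A_1$ and $A_2$ be the parts of $A$ inside and outside this shell. Then $A_1\subseteq Q'$ and $A_2\cap Q=\emptyset$, which gives the last assertion.
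\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For $A\subseteq\Lambda$ and $\lambda>0$, let $\psi_A(\lambda)$ be the supremum of $\ln\E e^{\lambda(f(\X)-\E f(\X))}$ over all $(c_v)_{v\in A}$-Lipschitz functions $f$ on $\Omega^A$. Let $\sigma(A)$ be the least non-negative number with $\psi_A(\lambda)\le\lambda^2\sigma(A)^2/8$ for all $\lambda>0$. Both vanish if $\mu(A)=0$.

Take the partition from Lemma \ref{sep}, and obtain $g$ from $f$ by fixing the coordinates in $B$. Then $|f-g|\le c(B)$. Since $\X_{A_1}$ and $\X_{A_2}$ are independent, integrating first over one and then over the other gives $\psi_{A_1\cup A_2}\le\psi_{A_1}+\psi_{A_2}$. Therefore
\begin{align}
\psi_A(\lambda)&\le\psi_{A_1}(\lambda)+\psi_{A_2}(\lambda)+2\lambda c(B),\label{rec1}\\
\sigma(A)&\le\left(\sigma(A_1)^2+\sigma(A_2)^2\right)^{1/2}+2c(B).\label{rec2}
\end{align}
For \eqref{rec2}, we applied Hoeffding's lemma to $f-g$ and H\"older's inequality to the sum $g+(f-g)$.

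We have $\mu(A_1)^{2/p}+\mu(A_2)^{2/p}\le\theta^{2/p-1}\mu(A)^{2/p}$. So \eqref{rec2} and induction on $|A|$ give
\[
\sigma(A)\le Km\,\mu(A)^{1/p},\qquad K:=\frac{12}{1-\theta^{1/p-1/2}}.
\]

Now fix $\lambda$ and put $u(A)=(\lambda m)^p\mu(A)$. If $u(A)\le1$, then $\psi_A(\lambda)\le K^2u(A)^{2/p}/8\le K^2u(A)/8$. Starting from $\Lambda$, apply \eqref{rec1} repeatedly to every set with $u(A)>1$. Splitting $A$ costs at most $12u(A)^{1/p}$. For each $k\ge0$, the sets that occur with $\theta^{-k}<u(A)\le\theta^{-k-1}$ are pairwise disjoint, so there are at most $\theta^ku(\Lambda)$ of them. The final sets are also disjoint. Hence
\[
\psi_\Lambda(\lambda)\le\Big(\frac{K^2}{8}+12\sum_{k\ge0}\theta^{k-(k+1)/p}\Big)u(\Lambda)\le C(\lambda m\|\cc\|_p)^p.
\]
Markov's inequality with $\lambda=(t/(2C))^{d-1}(m\|\cc\|_p)^{-d}$ gives \eqref{up}.
\end{proof}

\subsection{Random nets}

We will use the following elementary fact twice.
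\begin{itemize}
\item[(I)] Suppose that $U$ and $V$ are conditionally independent given $\omega$, and that their conditional laws are functions of $\omega_1$ and $\omega_2$ respectively, where $\omega_1$ and $\omega_2$ are independent functions of $\omega$. Then $U$ and $V$ are independent.
\end{itemize}
We also use the theorem of Holroyd and Liggett \cite[Theorem 1]{hl} that $\Z$ has a stationary $1$-dependent proper $4$-colouring. Its transfer to other graphs by a decomposition into paths is a known device; see \cite{hl,akbari}.

An \emph{$s$-net} is a set $N\subseteq\Z^d$ whose distinct points are at distance at least $s$, and such that every site is within distance $2s$ of $N$. We identify a random set with its indicator field.

\begin{lm}\label{net}
There is a constant $a=a(d)$ such that, for every power of two $s$, there is a stationary $as$-dependent random $s$-net.
\end{lm}

\begin{proof}
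Let $\kappa=4^{4^d}$ and $a=4\kappa+2$. For $s=1$ take $\Z^d$. Given a net $N$ for $s$, we construct one for $2s$.

Join two points of $N$ if their distance is less than $2s$, and direct the edge towards the lexicographically larger point. Label the edge $x\to y$ by $\lfloor(y-x)/s\rfloor\in[-2,1]^d$. Since $N$ is $s$-separated, each point has at most one incoming and one outgoing edge with a given label. So each label partitions $N$ into directed paths, which may be infinite or single points. Colour every such path by an independent copy of the Holroyd--Liggett colouring. Taken together, the $4^d$ colourings form a proper colouring of the graph with $\kappa$ colours.

Go through the colours in a fixed order, and keep a point if none of its neighbours has been kept. The resulting maximal independent set $N'$ is a stationary $2s$-net.

For finite $S$, the set $N'\cap S$ is determined by the coloured net in the $2\kappa s$-neighbourhood $S^+$ of $S$. Condition on $N$. By $1$-dependence and stationarity, the maximal segments of the paths inside $S^+$ are coloured independently, with laws that depend only on their lengths. Hence the conditional law of $N'\cap S$ is a function of $N\cap S^+$. If $\dist(S,T)>2as$, then $\dist(S^+,T^+)>as+2s$. No edge joins $S^+$ to $T^+$, so $N'\cap S$ and $N'\cap T$ are conditionally independent. By (I), they are independent.
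\end{proof}

\subsection{Sharing a secret over a cube}

Let $\ell$ be a multiple of $4$ and let $\F$ be a prime field with $|\F|>\ell$. Let $\cP$ be the space of polynomials over $\F$ in $d-1$ variables that have degree less than $\ell/4$ in each variable. Its dimension is $(\ell/4)^{d-1}$.

We call the points of $[\ell]^d$ \emph{cells}. For a cell $z$, let $\pi_dz=(z_1,\ldots,z_{d-1})$. For $i<d$, let $\pi_iz$ be $\pi_dz$ with its $i$-th coordinate replaced by $z_d$. To $g\in\cP$ we associate the word
\[
w_g:[\ell]^d\to\F^d,\qquad w_g(z)=\big(g(\pi_1z),\ldots,g(\pi_dz)\big).
\]
Since $\pi_iz$ does not depend on $z_i$, the support of $w_g$ is a union of axis-parallel lines of $[\ell]^d$.

\begin{lm}\label{words}
Let $g,g'\in\cP$ be nonzero.
\begin{enumerate}[label=(\alph*)]
\item The set $\supp w_g$ is nonempty and connected in the nearest-neighbour lattice.
\item If $h\in\Z^d$ and $\|h\|\le\ell/2$, then $\supp w_g$ meets $h+\supp w_{g'}$.
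\end{enumerate}
\end{lm}

\begin{proof}
A nonzero polynomial of degree less than $\ell/2$ in each variable does not vanish identically on a product of sets of size at least $\ell/2$. Apply this to $g(u)g'(u-\pi_dh)$. We obtain $u$ such that $u$ and $u-\pi_dh$ lie in $[\ell]^{d-1}$ and both factors are nonzero. The vertical line $\{u\}\times[\ell]$ lies in $\supp w_g$, and the line $\{u\}\times(h_d+[\ell])$ lies in $h+\supp w_{g'}$. These lines overlap, which proves (b) and the nonemptiness in (a).

Next, any two points of $D=\{u\in[\ell]^{d-1}:g(u)\ne0\}$ can be joined within $D$ by steps that change one coordinate. This follows by induction on the number of variables, the case of one variable being trivial. Indeed, fix the last variable. Each nonzero slice of $g$ has the property by induction. Any two nonzero slices are simultaneously nonzero at some point, by the fact above applied to their product.

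For $u\in D$ and $i<d$, the line $\{z:\pi_iz=u\}$ lies in $\supp w_g$. It meets the vertical line over every point that agrees with $u$ outside the $i$-th coordinate, including $u$ itself. These lines and the vertical lines over $D$ make up all of $\supp w_g$. This proves (a).
\end{proof}

Fix $k\ge1$. A \emph{secret} is a linear map $\cP\to\F^k$. An array $\xi=(\xi_i(z))_{i\in[d],\,z\in[\ell]^d}$ with entries in $\F^k$ determines the secret
\[
\Sec(\xi):\ g\longmapsto\sum_{z}\sum_{i}g(\pi_iz)\,\xi_i(z).
\]
The map $\Sec$ is linear, and it is onto because $g\mapsto w_g$ is injective. To \emph{share} a secret is to choose $\xi$ uniformly among its preimages. The share of the cell $z$ is $\xi(z)=(\xi_i(z))_{i\in[d]}\in\F^{dk}$. A set of cells is \emph{authorized} if it contains $\supp w_g$ for some nonzero $g\in\cP$.

\begin{lm}\label{share}
Let $\cA,\cB$ be sets of cells with $\dist(\cA,\cB)>1$, where $\cA$ may be empty. Suppose that $\cB$ is not authorized. When any fixed secret is shared, $\xi_{\cB}$ is uniformly distributed on $(\F^{dk})^{\cB}$ and independent of $\xi_{\cA}$.
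\end{lm}

\begin{proof}
The $k$ coordinates of $\F^k$ are shared independently, so we may take $k=1$. Then $\xi$ is uniform on a coset of $\{w_g:g\in\cP\}^\perp$. Its restriction to $\cA\cup\cB$ is uniform on a coset of the orthogonal complement of those words that are supported in $\cA\cup\cB$. By Lemma \ref{words}(a), each such nonzero word is supported in $\cA$ or in $\cB$, and the second case is excluded. So there is no constraint that involves $\cB$.
\end{proof}

\subsection{The tower}

From now on, $\log$ denotes the logarithm to base $2$. Let $b$ be a power of two that is sufficiently large in terms of $d$. Put $s_0=(2b)^{10d}$ and, for $j\ge1$,
\[
b_j=2^jb,\qquad \ell_j=96b_j,\qquad s_j=8b_js_{j-1}.
\]
Every $s_j$ is a power of two, and for $j\ge1$,
\begin{equation}\label{scales}
\ell_js_j=6s_{j+1},\qquad(\ell_j+13)s_j\le12s_{j+1},\qquad s_{j-1}\ge b_j^{10d}.
\end{equation}
Choose prime fields $\F_j$ with $\ell_j<|\F_j|\le2\ell_j$.

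We define sets $\Sigma_j$ of secrets recursively, writing $q_j=\log|\Sigma_j|$. Let $\Sigma_0=\{0,1\}^{[0,s_0)^d}$, so that $q_0=s_0^d$. For $j\ge1$, put
\[
k_j=\left\lfloor\frac{q_{j-1}}{4d\,\ell_j^d\log|\F_j|}\right\rfloor,
\]
and let $\Sigma_j$ be the set of secrets for the parameters $\ell_j$, $\F_j$ and $k=b_j^dk_j$. We cut each share $\xi(z)$ into $b_j^d$ \emph{pieces} $\xi(z,e)\in\F_j^{dk_j}$, indexed by $e\in[b_j]^d$.

If $q_{j-1}\ge s_{j-1}$, then $k_j\ge1$ by \eqref{scales}, so rounding down loses at most a factor $2$. Thus
\[
q_j=(\ell_j/4)^{d-1}b_j^dk_j\log|\F_j|\ge\gamma_0(8b_j)^{d-1}q_{j-1},
\]
where $\gamma_0\in(0,1)$ depends on $d$ but not on $b$. Since $d\ge3$ and $b$ is large, induction gives
\begin{equation}\label{q}
q_j\ge s_j,\qquad q_{j+1}\ge2q_j,\qquad q_j\ge\gamma_0^{\,j}s_j^{d-1}\qquad(j\ge0).
\end{equation}

A \emph{message of level $j\ge0$} consists of one \emph{slot} for each $z\in[\ell_{j+1}]^d$, holding an element of $\F_{j+1}^{dk_{j+1}}$, together with a \emph{tag} in $\{0,1\}^{\lfloor q_j/4\rfloor}$. The set $M_j$ of these messages satisfies $|M_j|\le2^{q_j/2}$.

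Messages will be turned into secrets by injections $\varphi_j:M_j\to\Sigma_j$. For $j\ge1$ and $\cL\subseteq M_{j-1}$, say that an array $\xi$ is \emph{drawn from} $\cL$ if each piece $\xi(z,e)$ equals the content of slot $z$ of some member of $\cL$. Put
\[
\Dec_j(\cL)=\{Z\in M_j:\ \varphi_j(Z)=\Sec(\xi)\text{ for some $\xi$ drawn from }\cL\}.
\]

\begin{lm}\label{code}
The injections $\varphi_j$ can be chosen so that, for all $j\ge1$ and $\cL\subseteq M_{j-1}$, the bound $|\cL|\le s_j^{3d}$ implies $|\Dec_j(\cL)|\le s_j^{3d}$.
\end{lm}

\begin{proof}
Take $\varphi_0$ arbitrary. For $j\ge1$, let $H=s_j^{3d}$, and let $P=(\ell_jb_j)^d$ be the number of pieces in an array. By \eqref{scales} and \eqref{q}, we have $H^P<2^{q_j/4}$ and $|M_{j-1}|\le2^{q_j/4}$.

There are at most $|M_{j-1}|^H$ nonempty sets $\cL$ to consider. The arrays drawn from each one give at most $H^P$ secrets. If $\varphi_j$ is a uniformly random injection, then $H$ given distinct secrets all lie in its image with probability at most $(|M_j|/|\Sigma_j|)^H\le2^{-q_jH/2}$. So the probability of failure is at most
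\[
\big(|M_{j-1}|\,H^P\,2^{-q_j/2}\big)^H<1.\qedhere
\]
\end{proof}

Fix these injections. The construction also involves one special tag $\tau_j$ at each level, which will be chosen at the end.

The \emph{environment} consists of the following independent objects, for all $j\ge0$. First, there is an $s_j$-net $N_j$ from Lemma \ref{net}. Second, each site of $\Z^d$ is \emph{$j$-marked} independently with probability $b_{j+1}^{-d}$. The tag of $x\in N_j$ is $\tau_j$ if $x$ is $j$-marked, and the zero string otherwise.

For $j\ge1$, $x\in N_j$, $z\in[\ell_j]^d$ and $e\in[b_j]^d$, let $y_j(x,z,e)$ be the point of $N_{j-1}$ nearest to
\[
x+s_jz+5s_{j-1}e,
\]
with ties broken lexicographically. It is within $2s_{j-1}$ of that site, so
\begin{equation}\label{near}
\|y_j(x,z,e)-(x+s_jz)\|\le(5b_j+2)s_{j-1}<s_j.
\end{equation}
For fixed $z$, the map $(x,e)\mapsto y_j(x,z,e)$ is injective. Indeed, equal values force
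\[
\|x-x'+5s_{j-1}(e-e')\|\le4s_{j-1}.
\]
This gives $\|x-x'\|<s_j$, hence $x=x'$, and then $e=e'$.

Given the environment, the \emph{tower of height $J$} assigns a message $Z_{j,x}\in M_j$ to every $x\in N_j$, for $0\le j\le J$. The tags are those of the environment. The slots are filled from the top down, and a binary field $\X^J$ is read off at the bottom.
\begin{enumerate}[label=(T\arabic*)]
\item All slots of level $J$ are filled independently and uniformly.
\item For $j=J,\ldots,1$, each $x\in N_j$ independently shares the secret $\varphi_j(Z_{j,x})$, and writes the piece $\xi(z,e)$ into slot $z$ of the point $y_j(x,z,e)$. By injectivity, no slot is written twice. The remaining slots of level $j-1$ are filled independently and uniformly.
\item For $x\in N_0$, the field $\X^J$ on $x+[0,s_0)^d$ is the pattern $\varphi_0(Z_{0,x})$. These cubes are disjoint, and $\X^J$ is zero outside them.
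\end{enumerate}
All steps commute with translations in law, so $\X^J$ is stationary.

\subsection{Finite dependence}

To a finite set $S\subset\Z^d$ we associate deterministic sets $S_0,S_1,\ldots$, which contain all the positions that $S$ could detect at each level. Let $S_0=S-[0,s_0)^d$. For $j\ge1$ and $x\in\Z^d$, put
\[
\cA_j(x,S)=\{z\in[\ell_j]^d:\dist(x+s_jz,S_{j-1})\le s_j\},\qquad
S_j=\{x\in\Z^d:\cA_j(x,S)\text{ is authorized}\}.
\]
We have $S_j\subseteq S_{j-1}-[0,(\ell_j+1)s_j]^d$. So \eqref{scales} and induction give
\begin{equation}\label{shadow}
S_j\subseteq S-[0,12s_{j+1}]^d.
\end{equation}

The next lemma shows that separation improves from one level to the next.

\begin{lm}\label{apart}
If $\dist(S,T)>4s_1$, then $\dist(S_j,T_j)>3s_{j+1}$ for all $j\ge0$. Moreover, $\dist(\cA_j(x,S),\cA_j(x,T))>1$ for all $j\ge1$ and all $x\in\Z^d$.
\end{lm}

\begin{proof}
The case $j=0$ is clear. Suppose that $\dist(S_{j-1},T_{j-1})>3s_j$. Then
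\begin{equation}\label{cells}
\|(x+s_jz)-(x'+s_jz')\|>s_j\qquad\text{for all }z\in\cA_j(x,S),\ z'\in\cA_j(x',T).
\end{equation}
Taking $x=x'$ gives the second assertion for $j$.

Now suppose that $x\in S_j$, $x'\in T_j$ and $\|x-x'\|\le3s_{j+1}=\ell_js_j/2$. Choose $h\in\Z^d$ with $\|h\|\le\ell_j/2$ and $\|x'-x-s_jh\|\le s_j$. Both sets of cells are authorized. So Lemma \ref{words}(b) gives $z\in\cA_j(x,S)$ and $z'\in\cA_j(x',T)$ with $z=h+z'$. This contradicts \eqref{cells}.
\end{proof}

Let $\omega_S$ denote the following part of the environment: for every $j\ge0$, the points of $N_j$ within distance $4s_j$ of $S_j$, and the tags of the points of $N_j\cap S_j$.

\begin{lm}\label{local}
Let $S,T\subset\Z^d$ be finite.
\begin{enumerate}[label=(\alph*)]
\item The conditional law of $\X^J_S$ given the environment is a function of $\omega_S$. This function does not depend on the choice of the special tags.
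\item If $S_{j+1}=\emptyset$, then the law of $\X^J_S$ is the same for all $J\ge j$.
\item If $\dist(S,T)>4s_1$, then $\X^J_S$ and $\X^J_T$ are independent.
\end{enumerate}
\end{lm}

\begin{proof}
Condition on the environment, and write $Z_j^S=(Z_{j,x})_{x\in N_j\cap S_j}$. Fix $1\le j\le J$, and condition also on all messages of level $j$.

By \eqref{near}, the pieces that a point $x\in N_j$ sends into $S_{j-1}$ come from cells in $\cA_j(x,S)$. If $x\notin S_j$, these pieces are independent and uniform by Lemma \ref{share}, exactly like the contents of unwritten slots. Different points share independently. Hence $Z_{j-1}^S$ can be sampled as follows.
\begin{itemize}
\item[(S)] Each $x\in N_j\cap S_j$ shares $\varphi_j(Z_{j,x})$ and delivers those pieces whose recipients lie in $S_{j-1}$. All other slots of the points of $N_{j-1}\cap S_{j-1}$ are filled independently and uniformly.
\end{itemize}
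Whether a point $y\in N_{j-1}$ equals $y_j(x,z,e)$ is determined by $x,z,e$ and the points of $N_{j-1}$ within $4s_{j-1}$ of $y$. So the conditional law of $Z_{j-1}^S$ is a function of $Z_j^S$ and $\omega_S$.

At the top, $Z_J^S$ has uniform slots and tags given by $\omega_S$. At the bottom, $\X^J_S$ is determined by $N_0\cap S_0$ and $Z_0^S$. This proves (a). If $S_{j+1}=\emptyset$ and $J>j$, then (S) fills all slots of $Z_j^S$ independently and uniformly, just as (T1) does when $J=j$. This proves (b).

For (c), we use Lemma \ref{apart}. For each $x\in N_j$, the sets $\cA_j(x,S)$ and $\cA_j(x,T)$ are at distance greater than $1$. At least one of them is not authorized, since $S_j\cap T_j=\emptyset$. By Lemma \ref{share}, the pieces that $x$ sends into $S_{j-1}$ are independent of those it sends into $T_{j-1}$. Thus, given the environment and the messages of level $j$, the vectors $Z_{j-1}^S$ and $Z_{j-1}^T$ are independent. Their laws depend on those messages only through $Z_j^S$ and $Z_j^T$ respectively.

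Given the environment, $Z_J^S$ and $Z_J^T$ are independent. By downward induction, so are $Z_0^S$ and $Z_0^T$, and therefore so are $\X_S^J$ and $\X_T^J$. Finally, $\dist(S_j,T_j)>3s_{j+1}\ge(a+8)s_j$ for every $j$, because $b$ is large. So $\omega_S$ and $\omega_T$ are independent by Lemma \ref{net}. Now apply (a) and (I).
\end{proof}

Let $W_j=[0,13s_{j+1})^d$. For $S=W_j$, the set $S_j$ lies in a cube of side $25s_{j+1}$, by \eqref{shadow}. So every $\cA_{j+1}(x,S)$ has diameter at most $27$. It contains no full line of $[\ell_{j+1}]^d$, and hence is not authorized. Thus $S_{j+1}=\emptyset$.

Every finite set lies in a translate of some $W_j$. By Lemma \ref{local}(b) and stationarity, the finite-dimensional laws of $\X^J$ are eventually constant in $J$. They define a stationary $\{0,1\}$-valued field $\X$. This field is $4s_1$-dependent by Lemma \ref{local}(c), and
\begin{equation}\label{window}
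\X_{W_j}\ \text{has the same law as}\ \X^j_{W_j}.
\end{equation}
All of this holds for every choice of the special tags.

\subsection{Lists and the choice of the tags}

A \emph{$j$-cube} is a translate of $[0,s_j)^d$ by an element of $s_j\Z^d$.

\begin{lm}\label{lists}
For every $j$-cube $Q$ and every configuration $\x\in\{0,1\}^{\Z^d}$, there is a set $\cL_j(Q,\x)\subseteq M_j$, defined without reference to the environment or the special tags, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item It has at most $s_j^{3d}$ elements.
\item It depends only on the restriction of $\x$ to $Q+[0,12s_{j+1}]^d$.
\item In a tower of height $J\ge j$, we have $Z_{j,x}\in\cL_j(Q,\X^J)$ whenever $x\in N_j\cap Q$.
\end{enumerate}
\end{lm}

\begin{proof}
Let $\cL_0(Q,\x)$ consist of the messages $Z$ such that $\x$ shows the pattern $\varphi_0(Z)$ on $x+[0,s_0)^d$ for some $x\in Q$. All three properties are clear.

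For $j\ge1$, the cube $Q+[0,(\ell_j+1)s_j]^d$ is the union of $(8b_j(\ell_j+2))^d\le(8b_j)^{3d}$ many $(j-1)$-cubes $Q'$. Put
\[
\cL_j(Q,\x)=\Dec_j\Big(\bigcup_{Q'}\cL_{j-1}(Q',\x)\Big).
\]
The union has at most $(8b_j)^{3d}s_{j-1}^{3d}=s_j^{3d}$ elements, so (a) follows from Lemma \ref{code}. Property (b) follows by induction from \eqref{scales}.

If $x\in N_j\cap Q$, then by \eqref{near} every recipient $y_j(x,z,e)$ lies in one of the cubes $Q'$. By induction, the array of shares of $\varphi_j(Z_{j,x})$ is drawn from the union. This gives (c).
\end{proof}

The bound (a) holds for all configurations, including those that the field never produces. This allows us to apply it throughout a Hamming ball.

\begin{proof}[Proof of Theorem \ref{main}]
For $\x\in\{0,1\}^{W_j}$, let $\mathcal T_j(\x)$ be the set of tags of the messages in the lists $\cL_j(Q,\x)$, where $Q$ ranges over the $j$-cubes in $[0,s_{j+1})^d$. By Lemma \ref{lists}, this is well defined and
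\[
|\mathcal T_j(\x)|\le(8b_{j+1})^ds_j^{3d}\le|W_j|^3.
\]
Put
\[
r_j=\left\lfloor\frac{q_j}{16\log|W_j|}\right\rfloor.
\]
A Hamming ball of radius $r_j$ has at most $|W_j|^{2r_j}\le2^{q_j/8}$ elements. Since $q_j\ge s_j$ and $|W_j|\le s_j^{2d}$, every $\x$ satisfies
\begin{equation}\label{half}
\Big|\bigcup_{\x':\,d_H(\x,\x')\le r_j}\mathcal T_j(\x')\Big|\le2^{q_j/8}|W_j|^3\le\tfrac12\cdot2^{\lfloor q_j/4\rfloor}.
\end{equation}
That is, the union contains at most half of all tags of level $j$.

We now choose the special tags in order. Suppose that $\tau_0,\ldots,\tau_{j-1}$ have been chosen. Let $\mathbf Y$ be the restriction to $W_j$ of the field given by the tower of height $j$ in which all tags of level $j$ are zero. Its law does not involve $\tau_j$. By \eqref{half} and averaging over tags, we can choose $\tau_j$ so that the sets
\[
\cU_j=\{\x:\tau_j\in\mathcal T_j(\x)\},\qquad\cV_j=\{\x:d_H(\x,\cU_j)>r_j\}
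\]
satisfy $\P{\mathbf Y\in\cV_j}\ge1/2$.

Let $\X$ be the field obtained from these choices. By \eqref{window}, we may estimate the probabilities of $\cU_j$ and $\cV_j$ in the tower of height $j$.

Every cube of side $8s_j$ meets $N_j$, so $[0,s_{j+1})^d$ contains at least $b_{j+1}^d$ points of $N_j$. If one of them is $j$-marked, then $\X^j_{W_j}\in\cU_j$ by Lemma \ref{lists}(c). Hence
\[
\P{\X_{W_j}\in\cU_j}\ge1-e^{-1}.
\]

Next let $S=W_j$. The set $S_j$ lies in a cube of side $25s_{j+1}$, so it contains at most $(200b_{j+1})^d$ points of $N_j$. Condition on the nets and on the marks of the lower levels. With probability at least
\[
\big(1-b_{j+1}^{-d}\big)^{(200b_{j+1})^d}\ge4^{-200^d},
\]
none of these points is $j$-marked. On that event, Lemma \ref{local}(a) shows that $\X^j_{W_j}$ and $\mathbf Y$ have the same conditional law. Hence
\[
\P{\X_{W_j}\in\cV_j}\ge\tfrac12\cdot4^{-200^d}.
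\]

Finally, given a large $L$, choose $j$ with $13s_{j+1}\le L<13s_{j+2}$. Let $\cU$ and $\cV$ consist of the configurations on $\Lambda_L$ whose restrictions to $W_j$ lie in $\cU_j$ and $\cV_j$ respectively. Since $s_j\ge2^{j^2/2}$, we have $j\le\sqrt{2\log L}$. Also $L/s_j\le13\cdot64\,b_{j+1}b_{j+2}\le C4^j$. By \eqref{q}, the Hamming distance between $\cU$ and $\cV$ is at least
\[
r_j+1\ge\frac{\gamma_0^{\,j}s_j^{d-1}}{16d\log L}\ge L^{d-1}e^{-C\sqrt{\ln L}}.\qedhere
\]
\end{proof}

\section{Discussions}

Theorem \ref{one} reflects the fact that an interval can be split by removing boundedly many sites. In dimension $d\ge3$, splitting a cube costs more sites than the Gaussian scale $L^{d/2}$. Theorems \ref{main} and \ref{upper} show that this cost gives the true fluctuation exponent, even for stationary binary fields. Sums cannot detect the effect, since they satisfy Janson's inequality \cite{janson}.

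Our field is a finitary factor of an i.i.d.\ field by \cite{spinka}. By \cite{cgt}, none of its finitary codings has a coding volume with a finite second moment. More generally, it violates every condition that implies Gaussian concentration, although all its mixing coefficients vanish beyond a fixed distance.

Two questions remain. First, our bounds determine the exponents but differ by a factor $e^{O(\sqrt{\ln L})}$, which comes mainly from losing a constant fraction of the storage at each level. We do not know whether a stationary field with a finite alphabet can have fluctuations of order exactly $L^{d-1}$ at all scales. Second, the case $d=2$ is critical, since then $d-1=d/2$. There the recursion \eqref{rec2} no longer contracts, and the losses in the tower are too large to give a counterexample. Our methods do not decide whether every stationary finitely dependent planar field with a finite alphabet has Gaussian concentration.

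\begin{thebibliography}{99}

\bibitem{akbari} A.~Akbari, X.~Coiteux-Roy, F.~d'Amore, F.~Le~Gall, H.~Lievonen, D.~Melnyk, A.~Modanese, S.~Pai, M.-O.~Renou, V.~Rozho\v{n} and J.~Suomela. Online locality meets distributed quantum computing. arXiv:2403.01903, 2024.

\bibitem{bgm} R.~M.~Burton, M.~Goulet and R.~Meester. On $1$-dependent processes and $k$-block factors. \emph{Ann. Probab.} 21, 1993.

\bibitem{cckr} J.-R.~Chazottes, P.~Collet, C.~K\"ulske and F.~Redig. Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields} 137, 2007.

\bibitem{cgt} J.-R.~Chazottes, S.~Gallo and D.~Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618, 2026.

\bibitem{cl} G.~Cohen and A.~Lempel. Linear intersecting codes. \emph{Discrete Math.} 56, 1985.

\bibitem{gacs} P.~G\'acs. Reliable cellular automata with self-organization. \emph{J. Stat. Phys.} 103, 2001.

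\bibitem{gi} V.~Guruswami and P.~Indyk. Expander-based constructions of efficiently decodable codes. In \emph{Proc. 42nd FOCS}, 2001.

\bibitem{hl} A.~E.~Holroyd and T.~M.~Liggett. Finitely dependent coloring. \emph{Forum Math. Pi} 4, 2016.

\bibitem{janson} S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 2004.

\bibitem{kulske} C.~K\"ulske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Comm. Math. Phys.} 239, 2003.

\bibitem{massey} J.~L.~Massey. Minimal codewords and secret sharing. In \emph{Proc. 6th Joint Swedish--Russian Workshop on Information Theory}, 1993.

\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem{mttv} G.~L.~Miller, S.-H.~Teng, W.~Thurston and S.~A.~Vavasis. Separators for sphere-packings and nearest neighbor graphs. \emph{J. ACM} 44, 1997.

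\bibitem{paulin} D.~Paulin. Concentration inequalities in locally dependent spaces. arXiv:1212.2013, 2012.

\bibitem{shamir} A.~Shamir. How to share a secret. \emph{Comm. ACM} 22, 1979.

\bibitem{sw} W.~D.~Smith and N.~C.~Wormald. Geometric separator theorems and applications. In \emph{Proc. 39th FOCS}, 1998.

\bibitem{spinka} Y.~Spinka. Finitely dependent processes are finitary. \emph{Ann. Probab.} 48, 2020.

\bibitem{zhang} R.-R.~Zhang. When Janson meets McDiarmid: Bounded difference inequalities under graph-dependence. arXiv:2110.05374, 2021.

\bibitem{za} R.-R.~Zhang and M.-R.~Amini. Generalization bounds for learning under graph-dependence: A survey. arXiv:2203.13534, 2022.

\bibitem{zlww} R.-R.~Zhang, X.~Liu, Y.~Wang and L.~Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. In \emph{Advances in Neural Information Processing Systems} 32, 2019.

\end{thebibliography}

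\end{document}
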